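# A Sharp Capacity Threshold for Malicious Cascading Failure in Random Power Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

How much spare capacity does a power grid need before it can be defended against a deliberate cascade? We study this question in the game of Shakarian, Lei and Lindelauf. Consumers draw power along shortest paths to their nearest sources, and a line fails above $1+\alpha$ times its initial load. An attacker destroys $k_a$ nodes while a defender hardens $k_d$. Our grids are Erdős–Rényi graphs with $n$ nodes, constant mean degree, a constant density of sources and unit demands. Line lengths are independent, lie in an interval $[1,b]$, and have no large atoms. For every $\alpha\ge1$ and all budgets of size $o(n)$ with $k_a\ge 1$, we prove that the minimax value is $\Theta\big(k_a\log\frac{n}{k_a+k_d}\big)$ with high probability, and that a deterministic defense attains this order. For every $\alpha<1$, provided the mean degree is large enough, the value is $\Theta(n)$ even when one node is attacked and a small constant fraction of nodes is hardened. Mean degree 4 suffices when a third of the nodes are sources and lengths lie in $[1,2)$. On such grids the critical margin is therefore exactly 1. We also show that no margin protects all planar grids.

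**Keywords:** power grid defense, game theory, random graphs, phase transitions

## 1. Introduction

Simulations of overload cascades show that the loss of one node can disable much of a network [3, 9, 12]. Shakarian, Lei and Lindelauf [14] turned this into a game between an attacker and a defender and proved that best responses are NP-hard to compute. Their experiments on an Italian grid gave three observations. Damage falls roughly linearly with the capacity margin $\alpha$. Extra resources help the attacker more than the defender. Some lightly loaded nodes are valuable targets. A planner would want to know which of these observations persist in large grids, and above all how large a margin makes defense possible.

We answer these questions for sparse random grids in which paths of exactly equal length are rare. Section 2 gives the model. In Section 3 we show that when $\alpha\ge1$, the demand displaced by a cascade strictly decreases at each step, outside a controlled number of exceptional places. This holds on every grid. In Section 4 we show that a random grid contains few connected regions on which such a cascade can grow large. Section 5 determines the order of the value of the game. For $\alpha\ge1$ and budgets of size $o(n)$, it is $k_a\log\frac{n}{k_a+k_d}$, the same as if lines could never overload (Theorem 1). The attacker thus gains almost linearly from extra resources, while the defender gains only inside a logarithm. For $\alpha<1$ and large enough mean degree, there are linearly many lightly loaded sources, any one of which triggers a blackout of linear size (Theorem 2). So the damage does not decline gradually: it collapses when every line is run at half its capacity. Section 6 discusses related work.

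The results cover the unit-length model of [14] when lines are chains of transmission nodes with sufficiently varied lengths (Corollary 5.2). They do not cover the plain Erdős–Rényi graph with all lengths equal, and they concern shortest-path routing rather than physical power flow.

## 2. Technical Preliminaries

A *grid* is a finite graph $G=(V,E)$ with disjoint sets of *sources* and *consumers*. Its edges are called *lines* and have positive lengths $\ell(e)$. Every node has a path to a source, and $\delta(v)$ is the distance in $G$ from $v$ to the nearest source. The next three definitions follow [14], except that we allow lengths and add a parameter $\beta$.

**Definition 2.1 (Load).** In a subgraph $G'$, a *route* is a shortest path from a consumer to one of its nearest sources, directed toward the source. Each consumer that can reach a source sends one unit. The unit is divided equally among its nearest sources, and then equally among the routes to each. The total on line $e$ is $load_{G'}(e)$.

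**Definition 2.2 (Cascade).** For $\alpha,\beta\ge0$, the capacity of $e$ is
$$c_e=(1+\alpha)\,load_G(e)+\beta .$$
Start from a subgraph $G_0$. *Round* $t$ produces $G_{t+1}$ from $G_t$ by deleting every line with $load_{G_t}(e)>c_e$. The *damage* is the number of consumers that are missing, or cannot reach a source, in the final graph.

The model of [14] has $\beta=0$. We include $\beta$ to show that our upper bound does not rely on idle lines having no capacity.

**Definition 2.3 (Value).** The attacker chooses a set $V_a$ of at most $k_a$ nodes. The defender simultaneously chooses a set $V_d$ of at most $k_d$ nodes. The attacker's payoff is the damage from $G_0=G-(V_a\setminus V_d)$. The minimax expected payoff over mixed strategies is $\mathrm{val}(k_a,k_d)$.

We next divide the grid according to the lines in normal use.

**Definition 2.4 (Feeder).** A line $uv$ is *tight* if $|\delta(u)-\delta(v)|=\ell(uv)$. Otherwise it is a *tie*. A *feeder* is a component of the spanning subgraph of tight lines. It is *radial* if it is a tree with exactly one source. The multigraph $H$ has the feeders as vertices and the ties as edges, with loops allowed.

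Routes in $G$ use only tight lines, so every tie has capacity $\beta$. We write $|F|$ for the number of nodes of a feeder $F$.

**Definition 2.5 (Random Grid).** Fix $d>0$, $0<\rho<1$, $b>1$ and a probability distribution $\nu$ on $[1,b]$. Take the random graph $G(n,p)$ with $p=d/n$. Independently, give each line a length drawn from $\nu$, and make each node a source with probability $\rho$ and a consumer otherwise. Discard the components without a source. Let $\eta=\sup_x\nu(\{x\})$.

Continuous distributions have $\eta=0$. One example is unit length plus a small random perturbation, a device used in simulations to make shortest paths unique [11]. When counting nodes by distance, we give discarded nodes $\delta=\infty$. "Whp" means with probability tending to 1 as $n\to\infty$. Constants in Sections 4 and 5 depend only on $d,\rho,b$.

## 3. Structure of a Cascade

In this section $G$ is any grid and $G_0$ is any subgraph. A node $v$ is *live* in $G_t$ if it is still at distance $\delta(v)$ from a source. A feeder is *intact* in $G_t$ if all its nodes and tight lines are present. Once a route reaches a live node, the rest of the route is a shortest path to the sources in $G$. This gives the following.

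**Fact 3.1.** *A route that reaches a live node uses only tight lines from there on. In particular, no route leaves an intact feeder.*

The *damage time* of a feeder is the first $t$ for which it is not intact in $G_t$. Feeders with damage time 0 are *attacked*. The damage is at most the total number of nodes in damaged feeders.

Suppose $F$ has damage time $t+1\ge1$. Its own consumers are routed in $G_t$ exactly as in $G$. Hence some route in $G_t$ enters $F$ through a tie, and by Fact 3.1 it comes from a feeder damaged earlier. Choose one such tie as the *trigger* of $F$. The earlier feeder is the *parent* of $F$.

List the damaged feeders in order of damage time. A *cluster* is a component $\mathcal W$ of $H[\mathcal U]$, where $\mathcal U$ is an initial segment of the list. The triggers form a spanning forest of $\mathcal W$ rooted at its attacked feeders. For a cluster we use this notation:

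- $W$ is its set of nodes;
- $j\ge1$ is its number of attacked feeders;
- $y\ge-1$ is the number of lines of $G[W]$ minus $|W|$;
- $\tau\ge0$ is its number of sources minus its number of feeders.

The *height* of a vertex in a rooted tree is the number of edges on a longest downward path from it.

**Lemma 3.2.** *Let $\alpha\ge1$. Every cluster can be partitioned into at most $2(3j+2y+\tau)$ rooted subtrees of $H$, called bursts, in which every non-root feeder $F$ is radial and has height less than $|F|$.*

*Proof.* Call $F\in\mathcal W$ *simple* if it is radial, is not attacked, and every tie of $H[\mathcal W]$ at $F$ is a trigger. Call it *plain* if it and all its children in $\mathcal W$ are simple.

We first count the exceptions. Let $x$ be the cycle rank of $H[\mathcal W]$, and let $x'$ be the sum of the cycle ranks of its feeders. Then $x+x'=y+1$. Exactly $x+j-1$ ties of $H[\mathcal W]$ are not triggers, and at most $x'+\tau$ feeders are not radial. The number of non-simple feeders is therefore at most
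$$j+(x'+\tau)+2(x+j-1)\le 3j+2y+\tau .$$
At most twice as many are not plain. Cut the trigger of every feeder that is not plain, and let the bursts be the resulting trees. All their non-root feeders are plain.

Let $t^*$ be the largest damage time in $\mathcal U$. Feeders outside $\mathcal U$ are intact in $G_r$ for all $r<t^*$.

Consider a simple feeder $F$ with damage time $t+1$. In $G_t$, its children and its neighbors outside $\mathcal U$ are intact. So routes enter $F$ only through its trigger. Let $\sigma(F)$ be the load they bring. This load is added to every line on the unique tight path from the entry node to the source. The lines of $F$ that fail in round $t$ are those on this path with
$$\sigma(F)>\alpha\, load_G(e)+\beta .$$
Let $e^*$ be the failing line closest to the source. Let $\mu(F)=load_G(e^*)$, which is the number of consumers behind $e^*$. Then $\mu(F)<\sigma(F)$ and $\mu(F)<|F|$. Moreover $\sigma(F)>\beta$, so the trigger also fails in round $t$.

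Now let $F$ be plain. We claim that no route enters $F$ through a tie in any round $r$ with $t<r<t^*$. Its own trigger is gone. The trigger of a child in $\mathcal W$ exists only while that child is intact, because the child is simple. Every other tie leads outside $\mathcal U$, to an intact feeder. This proves the claim.

Consequently the consumers behind $e^*$ cannot be routed through the rest of $F$. By induction on $r$, the rest of $F$ stays live and carries at most its initial load. So only the $\mu(F)$ consumers behind $e^*$ can send load out of $F$ in these rounds. Every child $F'\in\mathcal W$ therefore satisfies
$$\mu(F')<\sigma(F')\le\mu(F).$$
Since $\mu$ takes nonnegative integer values, the height of $F$ in its burst is at most $\mu(F)<|F|$. ∎

A cascade can therefore renew itself only through further attacks, cycles, or shared sources. For planar grids without short cycles this already limits the damage.

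**Proposition 3.3.** *For all $B,\Delta$ there are $g,C$ with the following property. Let $G$ be planar, with girth at least $g$, degrees at most $\Delta$, and radial feeders of at most $B$ nodes. If $\alpha\ge1$, then destroying $k$ nodes causes damage at most $Ck$.*

*Proof.* A burst has height at most $B$, so it has at most $Q=(B\Delta+1)^B$ feeders. Take $g=B(16Q+2)$. A cycle of $r$ ties in $H$ lifts to a cycle of at most $rB$ lines in $G$. So $H$ is planar with girth at least $16Q+2$. Euler's formula gives $y\le|\mathcal W|/(8Q)$ for every cluster. Since $\tau=0$, Lemma 3.2 gives $|\mathcal W|\le 6Qj+|\mathcal W|/2$. Summing over the clusters of the full list, we may take $C=12BQ$. ∎

Short cycles let several displaced consumers strike the same feeder at once. In that case no margin is always enough.

**Proposition 3.4.** *Let $\beta=0$. For every $\alpha$ there are arbitrarily large planar grids in which destroying one node disconnects every consumer. Their lengths lie in $[1,2]$, their feeders are radial, and their degrees and feeder sizes are bounded in terms of $\alpha$.*

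*Proof.* Let $m=\lfloor\alpha\rfloor+1$ and $r=m^2$. Take consumers $h_1,\dots,h_N$. Join each by unit lines to its own source and to $m-1$ pendant consumers. For $i<N$ and $1\le a\le r$, add a consumer $v_{i,a}$ with:

- a unit line to its own source;
- a line to $h_i$ of length $1+a/r$;
- lines with distinct lengths in $(1,2]$ to $r-a$ further private sources;
- a line to $h_{i+1}$ of length 2.

The last three kinds are ties, so each fails when first used.

Suppose that in $G_t$ the node $h_i$ has just lost its source, together with all ties to the previous stage. In round $t+a-1$ its $m$ units pass through $v_{i,a}$. The unit line of $v_{i,a}$ fails because $m>\alpha$. That consumer then uses up its $r-a$ spare sources, one per round. In round $t+r$, all $r$ of these consumers are routed through $h_{i+1}$. Their ties fail, and so does the source line of $h_{i+1}$, because $r>\alpha m$. Destroying the source of $h_1$ starts the induction. ∎

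## 4. Random Grids

We use three standard properties of sparse random graphs.

**Fact 4.1.**

(i) *Let $f(v)$ be a bounded measurable function of the rooted neighborhood of $v$ within a fixed number of hops, including lengths and node types. Then $\frac1n\sum_v f(v)$ converges in probability to the mean of $f$ at the root of a Poisson$(d)$ Galton–Watson tree with independent lengths and types.*

(ii) *For each $\varepsilon>0$ there is $\zeta>0$ such that whp every set of $s\le\zeta n$ nodes spans at most $(1+\varepsilon)s$ lines.*

(iii) *For each $c_0>1$ there is $\xi>0$ such that whp every graph obtained from $G(N,c_0/N)$ by deleting at most $\xi N$ vertices has a component with at least $\xi N$ vertices.*

Part (i) is local convergence [7, Chapter 2]. Part (ii) follows from the union bound $\sum_{s\le\zeta n}(C(s/n)^\varepsilon)^s=o(1)$. Part (iii) is the stability of the giant component [2, Section 3.2].

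Let $q(t)$ be the probability that the root of the tree in (i) has no source at distance less than $t$. The fraction of nodes with $\delta\ge t$ converges in probability to $q(t)$. For $t>0$,
$$q(t)=(1-\rho)\exp\big(-d\,\mathbb E[1-q(t-\ell)]\big),\qquad \ell\sim\nu .$$
Put $\psi(x)=(1-\rho)e^{-d(1-x)}$. Since $\ell\le b$,
$$q(t+b)\le\psi(q(t))\qquad(t\ge0).\tag{1}$$
The iterates of $\psi$ from 1 decrease to a fixed point $x^*<1$. By convexity,
$$dx^*=\psi'(x^*)\le\frac{\psi(1)-x^*}{1-x^*}<1 .$$
So there are an integer $R\ge1$ and a constant $\lambda<1$, neither depending on $\nu$, with
$$d\,q(R)<\lambda.\tag{2}$$

Let each consumer select the tight line to its lowest-numbered neighbor among those that are closer to the sources and joined to it by a tight line. The selected lines form a shortest-path forest $T$. We call its trees *cells*, and we call the lines outside $T$ *links*. A feeder with $c$ sources consists of $c$ cells joined by tight links. Conditioning on $T$ includes conditioning on its sources and its lengths, which determine $\delta$.

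**Lemma 4.2.** *Given $T$, the remaining pairs of its nodes are independent. For large $n$, each is a link with probability at most $p$, and a tight link with probability at most $2p\eta$. A pair with $|\delta(u)-\delta(v)|<1$ is a link with probability exactly $p$.*

*Proof.* Fix the sources, a rooted forest and its lengths. This forest equals $T$ exactly when no line joins it to the other nodes and each remaining pair $uv$ inside it meets one condition. The pair must be absent, or longer than $|\delta(u)-\delta(v)|$, or exactly that long in the cases permitted by the numbering rule. These conditions concern distinct pairs, and each allows absence, which has probability $1-p\ge1/2$. The condition is vacuous when $|\delta(u)-\delta(v)|<1$. ∎

**Lemma 4.3.** *There are constants $\gamma,M>0$ such that whp*
$$\sum_{\text{cells }C}e^{4\gamma|C|}\le Mn.\tag{3}$$

*Proof.* For a source $s$, let $C^+(s)$ be the set of nodes that have $s$ among their nearest sources. It contains the cell of $s$.

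Let $X=\{v:\delta(v)\ge R\}$. By (2), the event $\mathcal E=\{p|X|\le\lambda\}$ holds whp. The event $X=X_0$ does not depend on the pairs inside $X_0$. Hence, given $X$, the node types and all other pairs, the graph on $X$ is $G(|X|,p)$.

Let $Y$ be the set of nodes reached from $s$ within $R$ hops without using a line inside $X$. Along a shortest path from $s$ to a node of $C^+(s)$, the value of $\delta$ rises by at least 1 per hop. So $C^+(s)$ lies in the union of $Y$ and the components of the graph on $X$ that meet $Y$.

Choose $z>1$ with $a:=\ln z-\lambda(z-1)>0$. On $\mathcal E$, these components are dominated by independent branching processes whose offspring generating function at $z$ is at most $e^{\lambda(z-1)}$. By induction on the number of generations, the total size $Z$ of each process satisfies $\mathbb E e^{aZ}\le z$. The conditional mean of $e^{a|C^+(s)|}$ is thus at most $z^{|Y|}$. Also $\mathbb E z^{|Y|}\le f_R$, where $f_0=z$ and $f_{i+1}=ze^{d(f_i-1)}$. Writing $N_k$ for the number of sources with $|C^+(s)|=k$, we obtain
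$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_kN_ke^{ak}\Big]\le f_Rn .$$

The set $C^+(s)$ is connected, so whether it has size $k$ is determined within $k+\lceil kb\rceil$ hops of $s$. By Fact 4.1(i), $N_k/n$ converges in probability to some $\pi_k$. Fatou's lemma gives $\sum_k\pi_ke^{ak}\le f_R$. On $\mathcal E$, the terms of $\sum_k N_ke^{ak/2}$ with $k>k_0$ have total mean at most $f_Re^{-ak_0/2}n$. Applying Markov's inequality and letting $k_0\to\infty$, we get $\sum_kN_ke^{ak/2}\le(f_R+2)n$ whp. Take $\gamma=a/8$ and $M=f_R+2$. ∎

We now define one random quantity that controls all attacks at once. Choose an integer $B\ge1$ with $3dMe^{-\gamma B}/\gamma^2\le1/2$, and put
$$\Lambda=2dM/\gamma^2,\qquad\theta=\gamma/(1+\Lambda)^B,\qquad\Gamma=8\gamma B^2 .$$

**Definition 4.4 (Skeleton).** A *skeleton* $S$ is a tree in the multigraph whose vertices are cells and whose edges are links. Let $\mathrm{sm}(S)$ count its cells with at most $B$ nodes, and let $\tau(S)$ count its tight links. Let $N(S)$ be the set of nodes in cells within $B$ links of $S$. Put
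$$\varphi(S)=\exp\big(\theta|N(S)|-\gamma B\,\mathrm{sm}(S)+\Gamma\tau(S)\big),\qquad\Phi=\sum_S\varphi(S).$$

**Lemma 4.5.** *If $\eta\le e^{-\Gamma}$ and $T$ satisfies (3), then $\mathbb E[\Phi\mid T]\le n/(3d)$ for large $n$.*

*Proof.* Condition on $T$. Fix $r$ cells $C_1,\dots,C_r$ with $s$ nodes in total. Let $s_i$ count the nodes in cells exactly $i$ links away from them, so $s_0=s$. Given the layers up to $i$, each other cell $C$ joins the next layer independently with probability at most $ps_i|C|$. For $0\le u\le\gamma$,
$$|C|(e^{u|C|}-1)\le u|C|^2e^{\gamma|C|}\le 2u\gamma^{-2}e^{2\gamma|C|}.$$
By (3), the conditional mean of $e^{us_{i+1}}$ is at most $e^{\Lambda us_i}$. Apply this for $i=B-1,\dots,0$. This is allowed because $\theta(1+\Lambda+\dots+\Lambda^B)\le\gamma$, and it gives
$$\mathbb E\,e^{\theta(s_0+\dots+s_B)}\le e^{\gamma s}.$$
The layers are independent of the pairs within $C_1\cup\dots\cup C_r$.

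By the weighted form of Cayley's formula, there are $s^{r-2}\prod_i|C_i|$ ways to choose $r-1$ pairs of nodes joining these cells into a tree. By Lemma 4.2, each chosen pair contributes an expected factor of at most $p+2p\eta e^\Gamma\le3p$. Hence
$$\mathbb E[\Phi\mid T]\le\sum_{r\ge1}\ \sum_{(C_1,\dots,C_r)}\frac{(3p)^{r-1}s^{r-2}e^{\gamma s}}{r!}\prod_i|C_i|\,e^{-\gamma B\mathbf 1[|C_i|\le B]} .$$
Use $s^{r-2}/r!\le\gamma^{-r}e^{\gamma s}$ and $|C|\le e^{\gamma|C|}/\gamma$. The right side is then at most $(3p)^{-1}\sum_{r\ge1}Q^r$, where
$$Q=\frac{3p}{\gamma^2}\sum_Ce^{3\gamma|C|-\gamma B\mathbf 1[|C|\le B]}\le\frac{3p}{\gamma^2}\,e^{-\gamma B}\sum_Ce^{4\gamma|C|}\le\frac12 .\qquad∎$$

The next lemma shows that a large cluster with few attacks and few cycles forces a large term in $\Phi$.

**Lemma 4.6.** *Let $\alpha\ge1$. For every cluster there is a skeleton $S$ with $W\subseteq N(S)$ and*
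$$\varphi(S)\ge\exp\big(\theta|N(S)|-\Gamma(3j+2y)\big).$$

*Proof.* Let $z\le2(3j+2y+\tau)$ be the number of bursts. The *core* of a burst consists of its root and its feeders of height at least $B$. The core is a subtree. By Lemma 3.2, each of its non-root feeders has more than $B$ nodes. Heights increase toward the root, so the upward path from any feeder contains at most $B$ feeders outside the core.

Choose $z-1$ ties that join the bursts into a tree. Take these ties, the cores, and the upward paths from the ends of these ties to the cores. The result is a subtree of $H$. At most $z+2B(z-1)\le3Bz$ of its feeders have $B$ or fewer nodes.

Replace each feeder of this subtree by its cells, joined into a tree by tight links. This gives a skeleton $S$. Feeders with several sources are roots of bursts, so all of them are included. Thus $\tau(S)=\tau$, and these feeders contain at most $2\tau$ cells. Therefore
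$$\mathrm{sm}(S)\le3Bz+2\tau\le8B(3j+2y+\tau),$$
which gives the bound on $\varphi(S)$. Every omitted feeder is a single cell, and its upward path reaches $S$ within $B$ links. Hence $W\subseteq N(S)$. ∎

## 5. Value of the Game

Table 1 summarizes this section. Throughout, $k=k_a+k_d$ and $k_a\ge1$.

| Margin | Conditions | Value, whp | Result |
|---|---|---|---|
| any | $k=o(n)$ | $\Omega(k_a\log(n/k))$ | Prop. 5.1 |
| $\alpha\ge1$ | $k=o(n)$, $\eta$ small | $\Theta(k_a\log(n/k))$ | Thm. 1 |
| $\alpha<1$ | $k_d\le cn/2$, $\eta$ small, $\beta=0$, $d$ large enough | $\Theta(n)$ | Thm. 2 |

*Table 1: Minimax value on a random grid.*

We begin with the damage that the attacker can cause without any overload.

**Proposition 5.1.** *There is $c>0$ such that, if $k=o(n)$, then whp $\mathrm{val}(k_a,k_d)\ge ck_a\ln(n/k)$ for every choice of capacities.*

*Proof.* Let $\kappa=(1-\rho)de^{-d}<1$. Let $h$ be the largest integer with $\kappa^h\ge\sqrt{k/n}$, so $h=\Theta(\log(n/k))$. A *spur* is a path $v_0v_1\dots v_h$ in which $v_0$ is a source and $v_1,\dots,v_h$ are consumers with no other lines. The expected number of spurs is $(1+o(1))\rho n\kappa^h$, and $n\kappa^h\ge\sqrt{nk}$.

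Distinct spurs have disjoint sets of consumers. For two compatible candidates, the probability that both occur is at most $(1-p)^{-h^2}=1+o(1)$ times the product of their probabilities. A further factor $1/\rho$ applies to the $O(1/n)$ fraction of pairs that share $v_0$. By Chebyshev's inequality, whp there are at least $2k$ spurs.

The attacker fixes $2k$ spurs, chooses $k_a$ of them uniformly, and attacks their nodes $v_1$. Any defense covers at most half of these $2k$ nodes. The expected payoff is at least $k_ah/2$. ∎

With a margin of 1, overloads cannot improve on this attack by more than a constant factor.

**Theorem 1.** *For all $d,\rho,b$ there are $\eta_0,c,C>0$ such that the following holds when $\eta\le\eta_0$. Let $k_a\ge1$ and $k_d\ge0$ be budgets with $k_a+k_d=o(n)$. Then whp, simultaneously for all $\alpha\ge1$ and $\beta\ge0$,*
$$c\,k_a\ln\frac{n}{k_a+k_d}\ \le\ \mathrm{val}(k_a,k_d)\ \le\ C\,k_a\ln\frac{n}{k_a+k_d}.$$
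*A single deterministic defense, independent of $\alpha$ and $\beta$, guarantees the upper bound against every attack.*

*Proof.* The lower bound is Proposition 5.1. For the upper bound, take $\eta_0=e^{-\Gamma}$. By Lemmas 4.3 and 4.5 and Markov's inequality, whp $\Phi\le n^2/k$. Also whp Fact 4.1(ii) holds with $\varepsilon=\theta/(8\Gamma)$. Assume both events. The rest of the proof is deterministic.

First, every feeder $F$ has $O(\log n)$ nodes. Indeed, its cells can be joined by tight links into a skeleton with $\mathrm{sm}(S)\le\tau(S)+1$. Thus $e^{\theta|F|-\gamma B}\le\varphi(S)\le n^2$.

Let $K=(12/\theta)\ln(n/k)$, which tends to infinity. Let $D$ be the union of the sets $N(S)$ over all skeletons with
$$|N(S)|\ge K\quad\text{and}\quad\varphi(S)\ge e^{\theta|N(S)|/2}.$$
For large $n$, each such skeleton has $|N(S)|\le e^{\theta|N(S)|/4}\le\varphi(S)e^{-\theta K/4}$. Therefore
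$$|D|\le\Phi e^{-\theta K/4}\le k^2/n=o(k).$$

Now take any $G_0$ with at most $k_a$ attacked feeders. We claim that every cluster with $|W|\le\zeta n$ satisfies
$$|W|<Kj\quad\text{or}\quad W\subseteq D.\tag{4}$$
Suppose $|W|\ge Kj$. For large $n$ we have $3\Gamma j\le\theta|W|/4$. Fact 4.1(ii) gives $y\le\varepsilon|W|$, so $2\Gamma y\le\theta|W|/4$. The skeleton from Lemma 4.6 then has $|N(S)|\ge|W|\ge K$ and $\varphi(S)\ge e^{\theta|N(S)|/2}$. Hence $W\subseteq D$, which proves (4).

By (4), an initial segment of damaged feeders with at most $\zeta n$ nodes has in fact at most $Kk_a+|D|=o(n)$ nodes. The next feeder adds only $O(\log n)$ nodes, so the next segment still has at most $\zeta n$. By induction, (4) applies to the clusters of the full list. In particular, the damage is at most $Kk_a+|D|$.

If $k_d\le k_a$, then $|D|\le k_a$ for large $n$. The damage is at most $(K+1)k_a$ with no defense at all. If $k_d>k_a$, then $|D|\le k_d$ for large $n$, and the defender hardens $D$. Every cluster then contains a destroyed node outside $D$. So the first case of (4) always holds, and the damage is at most $Kk_a$. ∎

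Below margin 1, one displaced consumer can displace another, and the decrease in Lemma 3.2 is lost. When there are enough ties, this changes the order of the value.

**Theorem 2.** *Let $\beta=0$, and assume one of the following:*

(a) *$\rho\le1/2$ and $d\ge2^{\lceil b\rceil+1}$;*

(b) *$\nu([1,2))=1$ and $d(1-\rho)(1-2e^{-\rho d})>1$.*

*There are $\eta_0,c>0$, depending only on $d,\rho,b$, such that the following holds whp when $\eta\le\eta_0$. There are at least $cn$ sources, each initially serving at most $1/c$ consumers, such that destroying any one of them causes damage at least $cn$ for every $\alpha<1$. Consequently,*
$$\mathrm{val}(k_a,k_d)\ge cn/2\qquad\text{for all }\alpha<1,\ k_a\ge1,\ k_d\le cn/2 .$$

*Proof.* We find a large connected set of leaves of $T$ and show that they fail together.

Let $m=\lceil b\rceil\ge2$. We first show that there are a constant $c_0>1$ and a number $t\in[1,R+m-1]$ with
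$$d\,\big(q(t)-2q(t+1)\big)>c_0.\tag{5}$$
In case (b) take $t=1$, since $q(1)=1-\rho$ and $q(2)=(1-\rho)e^{-\rho d}$.

In case (a) let $t_0=\sup\{t:q(t)\ge1/2\}$. It lies in $[1,R]$ by (2). The function $q$ is left-continuous. Its jump at $t_0$ is at most $d\eta$, because each child of the root offers distance exactly $t_0$ with probability at most $\eta$. Thus $1/2\le q(t_0)\le1/2+d\eta$. By (1), $q(t_0+m)\le e^{-d/2+d^2\eta}$. Since $d\ge2^{m+1}\ge8$, for small $\eta$ we have
$$d\,2^mq(t_0+m)\le32e^{-4}e^{d^2\eta}<3/4 .$$
It follows that
$$\sum_{i=0}^{m-1}2^i\,d\big(q(t_0+i)-2q(t_0+i+1)\big)=d\,q(t_0)-d\,2^mq(t_0+m)>2^m-\tfrac34 .$$
The weights $2^i$ sum to $2^m-1$. So (5) holds for some $t=t_0+i$, with $c_0=(2^m-\frac34)/(2^m-1)$.

Consider the consumers with $\delta\in[t,t+1)$. Their children in $T$ have $\delta\ge t+1$, and each child has one parent. So whp at least $(q(t)-2q(t+1)-o(1))n$ of these consumers are leaves of $T$. By (5), whp we can take a set $Z$ of $\lceil c_0n/d\rceil$ such leaves, determined by $T$. By Lemma 4.2, the graph on $Z$ is distributed as $G(|Z|,p)$ given $T$. All its lines are ties.

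We discard two kinds of nodes from $Z$.

- *Nodes in non-radial feeders.* Each lies in a cell touched by a tight link. By Lemma 4.2, whp there are at most $2d\eta n$ tight links. By (3), $\sum_C|C|^2=O(n)$. The Cauchy–Schwarz inequality bounds the number of these nodes by $O(\sqrt\eta\,n)$.
- *Ambiguous nodes.* These are nodes from which two paths of equal length start with different first lines, each path having at most $R+2m$ lines. The root of the Galton–Watson tree is ambiguous with probability at most $\eta\big(\sum_{i=1}^{R+2m}d^i\big)^2$. By Fact 4.1(i), whp there are $(O(\eta)+o(1))n$ ambiguous nodes.

For small $\eta_0$, Fact 4.1(iii) now gives whp a connected set $Z^*\subseteq Z$ of at least $c_1n$ remaining nodes, where $c_1>0$ is a constant.

Suppose one source is destroyed. We claim that if $u,v\in Z^*$ are adjacent and $u$ ends disconnected, then so does $v$. Assume instead that $v$ ends connected. No tie carries load in the final graph, and the feeder of $v$ is radial. So the original route of $v$ survives, and $v$ is live throughout.

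The tie $uv$ must have failed, so a route used it in some round. By Fact 3.1, that route went from $u$ to $v$. In that round, the distance from $u$ to the sources was $\ell(uv)+\delta(v)<R+2m$. Since $u$ is not ambiguous, all its routes began with $uv$. The line from $v$ to its parent therefore carried at least 2 units. Its initial load was 1, so its capacity is $1+\alpha<2$. It failed, contradicting that $v$ stays live. This proves the claim.

Destroying the source of a cell that meets $Z^*$ disconnects that cell, because the cell is a radial feeder and ties carry no load at the end. By the claim, all of $Z^*$ is then disconnected. By Cauchy–Schwarz, the number of such cells is at least $|Z^*|^2/\sum_C|C|^2\ge c_2n$ for a constant $c_2>0$. At least $c_2n/2$ of them have at most $2/c_2$ nodes. Take $c=\min(c_1,c_2/2)$.

Finally, the attacker chooses one of these sources uniformly. If $k_d\le cn/2$, it is undefended with probability at least $1/2$. ∎

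The blackout can be large. For continuous $\nu$ in case (b), no nodes are discarded and all leaves in the band can be used. The disconnected fraction of consumers is then at least $(1-2e^{-\rho d})\vartheta-o(1)$. Here $\vartheta$ is the survival probability of a Poisson branching process with mean $d(1-\rho)(1-2e^{-\rho d})$. With $\rho=1/3$, this exceeds 17% for $d=4$ and 85% for $d=8$, however close $\alpha$ is to 1 from below. At $\alpha=1$, whp every single-node attack on the same grid disconnects $O(\log n)$ consumers.

Allowing small atoms in $\nu$ lets us return to unit lengths.

**Corollary 5.2.** *Fix $d,\rho$ and a sufficiently large integer $L$. In Definition 2.5, replace each line by a path of unit lines whose number is independent and uniform on $\{L,\dots,2L-1\}$. The new nodes are neither sources nor consumers, and both players may choose them. Then the conclusion of Theorem 1 holds. For $\beta=0$, the conclusion of Theorem 2 holds if $d(1-\rho)(1-2e^{-\rho d})>1$, or if $d\ge8$ and $\rho\le1/2$.*

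*Proof.* Routes traverse whole paths, so all lines of a path have the same load and capacity. After dividing lengths by $L$, the cascade is that of a random grid with $b=2$ and $\eta=1/L$. Destroying a new node amounts to deleting a line.

The attacks giving the lower bounds are unchanged. The proof of Theorem 1 allows any $G_0$ with at most $k_a$ attacked feeders. When $k_d>k_a$, the defender hardens $D$ together with the new nodes on all lines spanned by $D$. By Fact 4.1(ii), this takes $O(L|D|)=o(k)$ nodes. No feeder inside $D$ can then be attacked. ∎

## 6. Related Work

Capacities proportional to shortest-path loads were introduced by Motter and Lai [12]. Crucitti, Latora and Marchiori [3] gave a related model, which Kinney et al. [9] applied to the North American grid. The game and the nearest-source load used here are from [14].

The closest work on thresholds is by Kornbluth et al. [10]. They study the all-pairs Motter–Lai model on random graphs under attacks of linear size, and locate a first-order transition by simulation and approximate calculation. In later simulations of DC power flow, the separate peak of very large blackouts disappears for margins above about 1 [11]. That agrees with our threshold, although our proofs do not apply to DC flow. Simulations in [1] find that extra capacity helps spatial networks much less than non-spatial ones, in line with Proposition 3.4. We know of no earlier proof of a critical margin for a cascade with shortest-path rerouting on a random graph.

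Exact analyses exist for other redistribution rules. Failed load is spread over the whole system in [4, 16], and adversarial attacks under equal redistribution are studied in [6]. In [8] it passes to neighboring nodes. Nesti, Sloothaak and Zwart [13] derive blackout tails under DC flow from heavy-tailed demands.

Two of our ideas have precedents. The connected set of leaves in Theorem 2 plays the role of Watts's cluster of vulnerable nodes [15]. Using the sparsity of small subgraphs to limit a chosen seed set is familiar from bootstrap percolation [5]. Those processes are monotone and local, while the present one is neither. Lemmas 3.2, 4.5 and 4.6 supply the control that monotonicity would otherwise give.

## 7. Conclusion

On sparse random grids with few coincidences of path length, a capacity margin of 1 is as good as unlimited capacity, up to a constant factor, for all sublinear budgets. Under the conditions of Theorem 2, every smaller margin lets one attacked node cause a linear expected blackout against any sublinear defense.

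Several questions remain open. The critical margin is not determined for mean degrees below those in Theorem 2, where we know only that it is at most 1, or for the Erdős–Rényi graph with equal lengths. Our defense is explicit, but we do not give a polynomial-time algorithm to compute it. It would also be valuable to know whether a form of Lemma 3.2 holds for DC power flow.
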